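# Worst-case Complexity of Active-set Methods for Decomposable Submodular Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider total variation denoising for a sum of two submodular functions, and the active-set method of Kumar and Bach (2017), which solves it by local search over pairs of ordered partitions. The method is known to be finite, and its one-function counterpart stops within $n$ iterations from the trivial partition. We show that two functions are enough to make it exponential. On a weighted $N\times N$ image grid, decomposed into horizontal and vertical edges, it can spend $2^{N/40}$ iterations at the same suboptimal primal point. On a three-dimensional grid with $n$ vertices, decomposed into frames and chains, it can need $2^{\Omega(n)}$ iterations. These bounds hold from the trivial partitions, for every tie-breaking rule. We also show that for integer data bounded by $M$, the method stops after $\mathrm{poly}(n,M)$ iterations from any start. It is therefore pseudo-polynomial, but not polynomial.

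## 1. Introduction

Many problems in image segmentation and denoising involve a sum of submodular functions, each of which is easy to minimize on its own. The standard example is the cut function of a grid, which is the sum of a cut function on rows and a cut function on columns.

Let $F_1,F_2$ be submodular functions on $V=\{1,\dots,n\}$ with $F_j(\varnothing)=0$, and let $f_1,f_2$ be their Lovász extensions. Write $F=F_1+F_2$ and $f=f_1+f_2$. Given $u\in\mathbb R^n$, the total variation (TV) denoising problem is
$$\min_{w\in\mathbb R^n}\ f(w)-u^\top w+\tfrac12\|w\|_2^2. \tag{1}$$
Thresholding its solution $w^*$ at zero minimizes $F(A)-u(A)$.

Kumar and Bach (2017) gave two active-set algorithms for (1). The first maintains one ordered partition and uses a minimization oracle for $F$. From the trivial partition, it is the divide-and-conquer algorithm of Groenevelt (1991) and stops within $n$ iterations. The second maintains two ordered partitions and only uses oracles for $F_1$ and $F_2$. They prove that it is finite. In this paper, we ask whether the polynomial bound survives the passage from one function to two.

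*Relationship with existing work.* We know of no earlier bound for the second algorithm beyond finiteness. Other methods for the same decomposition behave well. Alternating projections (Jegelka et al., 2013) converge linearly, with a condition number polynomial in $n$ (Nishihara et al., 2014; Ene et al., 2017). Among other active-set methods, Wolfe's algorithm has a pseudo-polynomial bound for submodular minimization (Chakrabarty et al., 2014) and is exponential on general polytopes (De Loera et al., 2017).

Our construction descends from the bad networks of Zadeh (1973). The graph of the circuit in Section 3.1 is that of the counting gadget of Disser and Skutella (2013), who also place two copies in parallel, in order to encode the Partition problem. Those lower bounds concern methods that perform one pivot or augmentation at a time. The method studied here adds a violated constraint in every block that has one, and then reoptimizes exactly over two cones. We also have to control its run from the trivial partitions, and to realize the example as a TV problem on a grid.

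*Contributions.* We make two contributions.

- In Section 3, we prove exponential lower bounds for the row/column and frame/chain decompositions of grids, both of which are considered by Kumar and Bach. The bound $2^{\Omega(n)}$ is optimal up to a logarithmic factor in the exponent.
- In Section 4, we prove a pseudo-polynomial upper bound for all submodular functions. Exponentially large numbers are thus necessary in any exponential example with integer data.

## 2. Review of the Active-set Method

We use standard facts on the base polytope $B(F)$ and the Lovász extension (see Bach, 2013).

*Ordered partitions.* An ordered partition $\mathcal A=(A_1,A_2,\dots)$ of $V$ has *blocks* $A_i$ and *prefixes* $B_i=A_1\cup\dots\cup A_i$, with $B_0=\varnothing$. The cone $\mathcal W^{\mathcal A}$ consists of the vectors that are constant on blocks and non-increasing from each block to the next. The associated outer approximation of $B(F)$ is
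$$\widehat B^{\mathcal A}(F)=\{s:\ s(V)=F(V),\ s(B_i)\le F(B_i)\text{ for all }i\}.$$
Its support function equals $f$ on $\mathcal W^{\mathcal A}$ and is infinite elsewhere.

A set $B$ is *tight* for $s$ if $s(B)=F(B)$, and *slack* if $s(B)<F(B)$. The *level sets* of $w$ are the sets $\{e:w_e\ge\lambda\}$. For $w\in\mathcal W^{\mathcal A}$ and $s\in\widehat B^{\mathcal A}(F)$ we have $w^\top s\le f(w)$, with equality if and only if all level sets of $w$ are tight.

*The algorithm.* An iteration starts from ordered partitions $\mathcal A_1,\mathcal A_2$ and has four steps (Kumar and Bach, 2017, Section 4.3).

1. **Primal step.** Let $w$ minimize (1) over $\mathcal W^{\mathcal A_1}\cap\mathcal W^{\mathcal A_2}$.
2. **Projection step.** Minimize $\|s_1-s_2\|_2$ subject to $s_j\in\widehat B^{\mathcal A_j}(F_j)$ and $s_1+s_2=u-w$. Dually, let $(w_1,w_2)$ minimize
$$\Phi_w(w_1,w_2)=f_1(w_1)+f_2(w_2)-\tfrac12(u-w)^\top(w_1+w_2)+\tfrac12\|w_1-w_2\|_2^2$$
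over $\mathcal W^{\mathcal A_1}\times\mathcal W^{\mathcal A_2}$.
3. **Merge.** Merge consecutive blocks of $\mathcal A_j$ so that all remaining prefixes are tight for $s_j$, while the level sets of $w$ and $w_j$ remain prefixes.
4. **Split.** For each block $A_i$ of each $\mathcal A_j$, find a minimizer $C_i$ of
$$F_j(B_{i-1}\cup C)-F_j(B_{i-1})-s_j(C),\qquad C\subseteq A_i. \tag{2}$$
Stop if all minima are zero. Otherwise replace each $A_i$ by $(C_i,A_i\setminus C_i)$, discarding empty sets.

Step 3 spells out the merging rule that underlies the convergence proof in their Appendix C. Our results hold for all choices that these steps leave open.

*Optimality conditions.* A pair $(w_1,w_2)$ in the two cones minimizes $\Phi_w$ if and only if the vectors
$$s_1=\tfrac12(u-w)+w_2-w_1,\qquad s_2=\tfrac12(u-w)+w_1-w_2 \tag{3}$$
satisfy $s_j\in\widehat B^{\mathcal A_j}(F_j)$ and the level sets of $w_j$ are tight for $s_j$. These vectors are then the unique solution of step 2. Similarly, optimality in step 1 shows that step 2 is feasible and that $w^\top(u-w)=f(w)$. Hence the level sets of $w$ are tight for both $s_1$ and $s_2$.

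We also use the following observation:
$$\text{if }\Phi_0\text{ is bounded below on }\mathcal W^{\mathcal A_1}\times\mathcal W^{\mathcal A_2},\text{ then }w=0. \tag{4}$$
Indeed, for $v$ in both cones and $\lambda>0$ we have $\Phi_0(\lambda v,\lambda v)=\lambda(f(v)-u^\top v)$. Boundedness forces $f(v)-u^\top v\ge0$.

## 3. Exponential Lower Bound

We consider graphs whose edges have color 1 or 2, and let $F_j$ be the weighted cut function of the edges of color $j$.

**Theorem 1.** *Let $k\ge1$, and consider any of the following colored graphs.*

- *(a) The $N\times N$ grid with $N=40(k+1)$. Horizontal edges have color 1 and vertical edges have color 2.*
- *(b) The $8\times8\times20(2k+1)$ grid. Edges inside the $8\times8$ frames have color 1 and the others have color 2.*
- *(c) A certain graph on $800(2k+1)$ vertices, in which each color forms disjoint paths of at most 40 vertices.*

*There are positive integer edge weights and an integer vector $u$, all of magnitude $2^{O(k)}$, with the following property. Started from $\mathcal A_1=\mathcal A_2=(V)$, the algorithm computes $w=0$ in each of its first $2^{k+1}$ iterations, although $w^*\ne0$.*

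The projection step may be viewed as an equilibrium problem. Regions joined by heavy edges move as almost rigid bodies. Lighter edges act as contacts, which open when overloaded. We connect the bodies into a circuit that changes state exponentially often as one body, the clock, moves upward.

A large force pushes the clock, and a path of closed contacts holds it back. Step 4 opens this whole path at once, so we use two copies of the circuit. One holds the clock while the other closes again.

### 3.1 A Counting Circuit

Let $h_i=2^{k-i+2}-2$ for $0\le i\le k$, so that $h_k=2$ and $h_{i-1}=2h_i+2$. Let $T=h_0-1$, which is at least $2^{k+1}$.

*Bodies.* The bodies are a *clock* $c$, a *ground* $g$, and $m=4k$ *gates*. A configuration $x$ assigns a real number to each body. The gates form two copies, indexed by $\sigma\in\{0,1\}$. In copy $\sigma$, set $p_0=x_c-\sigma$ and $q_0=x_g$. Layer $i\in\{1,\dots,k\}$ consists of the two gates
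$$p_i=\min\{p_{i-1},\ q_{i-1}+h_i\},\qquad q_i=\max\{q_{i-1},\ p_{i-1}-h_i-2\}. \tag{5}$$
For $\theta\in[1,T]$, let $x(\theta)$ be the configuration determined by $x_c=\theta$, $x_g=0$ and (5). Its entries lie in $[0,h_0]$, and are integers when $\theta$ is an integer. We number the gates $1,\dots,m$ so that each comes after the gates it depends on.

*Contacts.* Each gate has two *contacts*, one for each argument in (5). Such a contact is directed from the gate to the body in that argument, and its *gap* is the gate's variable minus the argument. One further contact, the *stop*, joins $c$ and $g$ and has gap $x_c-x_g-1$. Thus every gap has the form
$$\operatorname{gap}_\kappa(x)=x_b-x_{b'}-o_\kappa,\qquad |o_\kappa|\le h_0 .$$
A contact is *closed* at $\theta$ if its gap vanishes at $x(\theta)$, and *open* otherwise.

**Lemma 2.** *Let $\theta\in[1,T]$ be an integer.*

- *(a) The closed contacts form a spanning tree on the bodies. Let $P_\theta$ be its path from $c$ to $g$. Then $P_1$ is the stop, and for $\theta<T$ the paths $P_\theta$ and $P_{\theta+1}$ share no contact.*
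- *(b) A closed contact outside $P_\theta$ is the only closed contact of some gate $i$. Removing it from the tree cuts off a set consisting of $i$ and gates with larger numbers.*
- *(c) Let $I\subset[1,T]$ be an open unit interval with endpoint $\theta$. The set of closed contacts is constant on $I$, and all of them are closed at $\theta$. A contact that is closed at $\theta$ but open on $I$ lies in $P_\theta$. On $I$, its clock-side end has slope 1 and its ground-side end has slope 0.*

*Proof.* Call a gate *tied* if its two arguments are equal. In one copy, put $\Delta_i=p_i-q_i$. Layer $i$ has a tied gate exactly when $\Delta_{i-1}\in\{h_i,h_i+2\}$, and then it has only one. Moreover,
$$\Delta_i=\begin{cases}\Delta_{i-1}&\text{if }0\le\Delta_{i-1}\le h_i,\\ h_i&\text{if }h_i\le\Delta_{i-1}\le h_i+2,\\ h_{i-1}-\Delta_{i-1}&\text{if }h_i+2\le\Delta_{i-1}\le h_{i-1}.\end{cases}$$
Downward induction from $i=k$ shows the following for $\Delta_i\in[0,h_i]$. The layers after $i$ contain exactly one tied gate if $\Delta_i$ is an even integer in $(0,h_i)$, and none otherwise. Since $\Delta_0=\theta-\sigma$, ties occur only at $\theta=2,\dots,T$. At each of these values exactly one gate is tied, and it lies in copy $\theta\bmod2$.

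An untied gate has exactly one closed contact. At $\theta=1$, following closed contacts from any gate leads to $c$ or $g$, and the stop completes a spanning tree.

Let $\theta\ge2$. Follow closed contacts from each argument of the tied gate. Near $\theta$, that argument has slope 1 if its path ends at $c$, and slope 0 if it ends at $g$. The tie is isolated, so the two slopes differ. Thus one path ends at $c$ and the other at $g$. The $m+1$ closed contacts connect the $m+2$ bodies and form a tree. The path $P_\theta$ consists of the two directed paths from the tied gate, so it lies in copy $\theta\bmod 2$. This proves (a).

A gate on $P_\theta$ has all its closed contacts on $P_\theta$. Any other closed contact therefore leaves an untied gate $i$ outside $P_\theta$. Removing it cuts off exactly the bodies that have a directed path to $i$. This proves (b).

There are no ties on $I$, which gives the first assertion of (c) by continuity. A contact that is closed at $\theta$ and open on $I$ is the stop or belongs to the tied gate. For the stop, the claim is clear. The tied gate follows one argument on $I$, and its contact with the other argument is open. The clock-side argument has slope 1 and the ground-side argument has slope 0, so the claim holds whichever one it follows. ∎

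*Reference configuration.* Define a configuration $x^\circ$, which does not satisfy (5), as follows. It equals $-4h_0(i+1)$ on each gate $p_i$ and $4h_0(i+1)$ on each gate $q_i$. On $c$ and $g$ it equals $-4h_0$ and $4h_0$. With $H=20(k+1)h_0$, we have
$$|\operatorname{gap}_\kappa(x(\theta))|\le2h_0<|\operatorname{gap}_\kappa(x^\circ)|<H,\qquad\|x(\theta)-x^\circ\|_\infty\le H/4. \tag{6}$$
At $\theta=1$, every gate follows its first argument. The open contact of $p_i$ then has a negative gap, and that of $q_i$ has a positive gap. These gaps have the same signs at $x^\circ$. The gap of the stop at $x^\circ$ is negative.

### 3.2 The Denoising Instance

*Layouts.* Appendix A shows that each graph of Theorem 1 has the following structure. Its maximum degree is at most 6, and $n\le1600(k+1)^2$.

- The set $V$ is partitioned into $m+2$ parts, identified with the bodies.
- The components of the edges of color $j$ inside a body are called *pieces* of color $j$. In each body, the number of pieces of each color is even and at least 20. Each piece of color 1 meets each piece of color 2 of the same body in exactly one vertex.
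- Each contact is assigned two pieces of the same color, one in each of its bodies. No piece is assigned twice. For each contact other than the stop, an edge of that color joining the two pieces is *selected*.

In graph (a), the bodies are rectangles and the pieces are their rows and columns.

A body has at most five contacts. We can therefore match its pieces of each color into *mirror pairs* $\{\nu,\bar\nu\}$ so that no pair contains two contact pieces. Mirror pieces have the same size. A vector $v$ indexed by pieces is *odd* if $v_{\bar\nu}=-v_\nu$ for all $\nu$.

*Targets.* We give each piece an integer *target* $\alpha_\nu$. The *mean* of a union of pieces of one color is the average of their targets, weighted by their sizes. The next lemma is proved in Appendix B.

**Lemma 3.** *Let $t=\lceil\log_2n\rceil$. There are an odd integer vector $\alpha$ and ordered partitions $\mathcal D_j^0=(V),\mathcal D_j^1,\dots,\mathcal D_j^{t+1}$ of $V$ into unions of pieces of color $j$, with the following properties.*

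- *(a) The number $U=\|\alpha\|_\infty$ satisfies $H\le U\le2^{O(k)}$.*
- *(b) If a contact $\kappa$ has gap $x_b-x_{b'}-o_\kappa$ and pieces $\nu\subset b$, $\nu'\subset b'$, then $\alpha_\nu-\alpha_{\nu'}=\operatorname{gap}_\kappa(x^\circ)$. Two pieces of the same color that form neither a contact nor the mirror image of a contact have targets at least $H$ apart.*
- *(c) To obtain $\mathcal D_j^{\tau+1}$ from $\mathcal D_j^\tau$, split each block with several pieces into those with targets above its mean, followed by those with targets below. No target in such a block equals its mean. The mirror image of a block is a block.*
- *(d) The two pieces of each contact of color $j$ lie in one block of $\mathcal D_j^t$. The blocks of $\mathcal D_j^{t+1}$ are single pieces.*

For a piece $\nu$ in body $b$, define its *ideal level*
$$z_\nu(\theta)=\alpha_\nu+x_b(\theta)-x^\circ_b .$$
The levels of the two pieces of a contact differ by $\operatorname{gap}_\kappa(x(\theta))$. Those of their mirror images differ by $\operatorname{gap}_\kappa(x(\theta))-2\operatorname{gap}_\kappa(x^\circ)$. By (6) and Lemma 3(b), we obtain the following.

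> **(O)** Within each color, $z(\theta)$ orders the pieces strictly as $\alpha$ does, except that the two pieces of a contact may be tied or exchanged. These two pieces are consecutive in the order, and are tied exactly when the contact is closed.

*Weights and data.* Put $\Gamma=3n+1$, which exceeds the number of edges, and $\gamma_i=4^{m-i}\Gamma$ for $0\le i\le m$. Then
$$\textstyle\sum_{l>i}3\gamma_l=\gamma_i-\Gamma. \tag{7}$$
The two selected edges of gate $i$ get weight $\gamma_i$. All other edges between different bodies get weight 1.

Give gate $i$ the *load* $\gamma_i$ if it is a maximum, and $-\gamma_i$ if it is a minimum. Give the clock the load $2\gamma_0$, and give the ground the load that makes the total zero. Let $d\in\mathbb Z^V$ place the load of each body on one of its vertices.

Let $L$ be $\|d\|_1$ plus the total weight of the edges between bodies, and set
$$K=4n^3L,\qquad a=K\alpha,\qquad W=8nKU.$$
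Edges inside bodies get weight $W$. If vertex $e$ lies in the pieces $\nu_1$ and $\nu_2$, set
$$u_e=2a_{\nu_1}+2a_{\nu_2}+d_e .$$
All these numbers have magnitude $2^{O(k)}$.

Since $a$ is odd, the sum of $u$ over a body equals its load. By (7), the edges leaving the clock have total weight less than $2\gamma_0$. Hence $F(c)<u(c)$, so $u\notin B(F)$ and $w^*\neq0$.

### 3.3 Reduction to Pieces

Suppose that the blocks of each $\mathcal A_j$ are unions of pieces of color $j$. A pair $(w_1,w_2)$ in the two cones is then described by a vector $z$ indexed by pieces.

Form a multigraph on the pieces by joining, for each $e\in V$, the two pieces that contain $e$. Its components are the bodies. Let $Q$ be its Laplacian, so that $\|w_1-w_2\|_2^2=z^\top Qz$.

A piece meets every piece of the other color in its body exactly once. Therefore
$$(Qv)_\nu=|\nu|\,v_\nu\qquad\text{for every odd }v. \tag{8}$$
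Likewise $u(\nu)/2=(Qa)_\nu+d(\nu)/2$. When $w=0$, the vectors in (3) thus satisfy
$$s_j(\nu)=\tfrac12d(\nu)+\big(Q(a-z)\big)_\nu \tag{9}$$
for each piece $\nu$ of color $j$, and
$$\Phi_0(z)=\tfrac12(z-a)^\top Q(z-a)+\Psi(z)+\text{const}. \tag{10}$$
Here $\Psi$ collects the edges between bodies and the term $-\frac12\sum_\nu d(\nu)z_\nu$. With $\operatorname{range}(\xi)=\max\xi-\min\xi$, it satisfies $|\Psi(z+\xi)-\Psi(z)|\le L\operatorname{range}(\xi)$.

In every iteration analyzed below, $w=0$ and some minimizer has $\|z\|_\infty\le2KU$. Then $\|s_j\|_\infty\le7KU$ by (3). If a set $C$ cuts a piece of color $j$, its value in (2) is at least $W-L-7nKU>0$. Hence **step 4 never cuts a piece**, and we only need to compare unions of pieces. On such unions, $F_j$ takes values in $[0,L]$.

### 3.4 The Sorting Phase

The mirror pairs make the two partitions evolve independently at first.

**Lemma 4.** *For $0\le\tau\le t$, an iteration that starts from $(\mathcal D_1^\tau,\mathcal D_2^\tau)$ computes $w=0$ and ends with $(\mathcal D_1^{\tau+1},\mathcal D_2^{\tau+1})$.*

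*Proof.* Let $\bar a$ assign to each piece $K$ times the mean of its block. This vector is odd and lies in the cones. By (8), $(Q(a-\bar a))_\nu=|\nu|(a_\nu-\bar a_\nu)$, which sums to zero over each block.

Let $\xi$ be constant on blocks. It is equal on the two pieces of each contact, and the contacts connect all bodies. The Cauchy–Schwarz inequality along a path gives $\operatorname{range}(\xi)^2\le n\,\xi^\top Q\xi$. By (10),
$$\Phi_0(\bar a+\xi)-\Phi_0(\bar a)\ \ge\ \frac{\operatorname{range}(\xi)^2}{2n}-L\operatorname{range}(\xi).$$
Hence $w=0$ by (4), and every minimizer $z=\bar a+\xi$ has $\operatorname{range}(\xi)\le2nL$. Subtracting a constant gives $\|z\|_\infty\le2KU$. The values of $\bar a$ on consecutive blocks differ by at least $K>2nL$. So every prefix is a level set, and step 3 merges nothing.

By (9),
$$s_j(\nu)=|\nu|(a_\nu-\bar a_\nu)+\tfrac12d(\nu)-(Q\xi)_\nu .$$
The last two terms have total magnitude at most $L+2n^2L$. Consider a block with several pieces. Its mean is an average of at most $n$ integers and equals none of them. The first term therefore has magnitude at least $K/n=4n^2L$.

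It follows that $s_j(\nu)$ has the sign of $a_\nu-\bar a_\nu$, and that $|s_j(\nu)|>L$. Adding or removing a piece changes $F_j$ by at most $L$. The unique minimizer of (2) is thus the union of the pieces with targets above the mean. ∎

### 3.5 The Counting Phase

Let $\theta\in[1,T]$ be an integer. Call $(\mathcal A_1,\mathcal A_2)$ *ready for $\theta$* if it is obtained from $(\mathcal D_1^{t+1},\mathcal D_2^{t+1})$ by merging or exchanging the two pieces of some contacts, subject to two conditions.

- **(R1)** The pieces of each contact open at $\theta$ are separate, and the one with the larger ideal level $z_\nu(\theta)$ comes first.
- **(R2)** For each contact in $P_\theta$, either its pieces are merged or its ground-side piece comes first.

The signs of the gaps at $x^\circ$, noted after (6), show that $(\mathcal D_1^{t+1},\mathcal D_2^{t+1})$ is ready for 1.

**Lemma 5.** *An iteration that starts from a pair ready for $\theta$ computes $w=0$ and does not stop. If $\theta<T$, it ends with a pair ready for $\theta+1$.*

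*Proof.* We construct a minimizer of $\Phi_0$ and then follow steps 3 and 4.

*The candidate.* For distinct pieces $\nu,\nu'$ of color $j$, let $\omega_{\nu\nu'}$ be the total weight of the edges of color $j$ between them. With $\operatorname{sign}0=0$, define
$$\psi_\nu=\sum_{\nu'}\omega_{\nu\nu'}\operatorname{sign}\big(z_\nu(\theta)-z_{\nu'}(\theta)\big),\qquad r_\nu=\tfrac12d(\nu)-\psi_\nu .$$
Then $\sum_\nu r_\nu=0$ and $\|r\|_1\le2L$.

Identify the two pieces of each closed contact. By Lemma 2(a), this makes the multigraph connected. Solving its Laplacian system with right-hand side $r$ gives a vector $\xi$ that is equal on the two pieces of each closed contact. The residual $\varphi=r-Q\xi$ sums to zero on each closed contact and vanishes on all other pieces.

The potential differences of $\xi$ form an acyclic flow, so each is at most $\|r\|_1$. Hence $\operatorname{range}(\xi)\le2nL<K$, and we may take $\|\xi\|_\infty<K$.

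Set $z=Kz(\theta)+\xi$, so that $\|z\|_\infty\le2KU$. Since $z(\theta)$ is integral, $z$ and $z(\theta)$ have the same order and the same ties within each color. By (O) and (R1), $z$ lies in the cones.

The vector $a-Kz(\theta)$ is constant on each body. Hence (9) gives $s_j(\nu)=\psi_\nu+\varphi_\nu$. Summing over pieces shows that every level set of $w_j$ is tight. It also shows that, if $\{\nu,\nu'\}$ is a closed contact and $B$ is the union of the pieces of its color strictly above it, then
$$F_j(B\cup\nu)-s_j(B\cup\nu)=\omega_{\nu\nu'}-\varphi_\nu . \tag{11}$$

*Forces through closed contacts.* Remove the contact $\{\nu,\nu'\}$ from the tree, and let $S$ be the set of bodies on the side of $\nu$. The vector $Q\xi$ sums to zero over the pieces of each body. Summing $\varphi$ over all pieces in $S$ therefore gives
$$\varphi_\nu=d(S)-\sum_{\mu\subset S,\ \mu'\not\subset S}\omega_{\mu\mu'}\operatorname{sign}\big(z_\mu(\theta)-z_{\mu'}(\theta)\big). \tag{12}$$
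In (12), the load and the two selected edges of gate $l$ contribute at most $3\gamma_l$ in magnitude. The edges of weight 1 together contribute less than $\Gamma$.

Suppose first that the contact is outside $P_\theta$. Take $i$ and $S$ as in Lemma 2(b). Gates numbered below $i$ contribute nothing. The open contact of gate $i$ has a positive gap if the gate is a maximum, and a negative gap if it is a minimum. Its selected edge thus cancels the load of $i$ exactly. By (7),
$$|\varphi_\nu|=|\varphi_{\nu'}|<\gamma_i\le\omega_{\nu\nu'} .$$

Suppose next that the contact lies in $P_\theta$, with $\nu$ on the clock side. Then $S$ contains the clock and not the ground. By (7),
$$\varphi_\nu=-\varphi_{\nu'}>2\gamma_0-(\gamma_0-\Gamma)-\Gamma=\gamma_0>\gamma_1+\Gamma>\omega_{\nu\nu'} .$$

Consequently, (11) is negative when $\nu$ is the clock-side piece of a contact in $P_\theta$. It is positive for every other piece of a closed contact.

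*Optimality.* Every prefix is a level set of $w_j$ or a set as in (11). By (R2), none of the sets with a negative value in (11) is a prefix. Thus $s_j\in\widehat B^{\mathcal A_j}(F_j)$, and $z$ minimizes $\Phi_0$. By (4), $w=0$, so $(s_1,s_2)$ is the output of step 2.

Any other minimizer has the same $w_1-w_2$, so it differs from $z$ by a constant on each body. It is also equal on the two pieces of each closed contact, because they are either merged or separated by a slack prefix. The closed contacts connect all bodies, so the minimizer is unique up to one additive constant.

*Merging and splitting.* Step 3 must therefore leave exactly the level sets of $w_j$. All closed contacts are merged, and all other pieces are separate. By (11), step 4 splits exactly the contacts of $P_\theta$, putting their clock-side pieces first. In particular, the algorithm does not stop.

*The next iteration.* Let $\theta<T$ and $I=(\theta,\theta+1)$. We use Lemma 2(c) at both ends of $I$.

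A contact open at $\theta+1$ is open on $I$. If it was open at $\theta$, its gap keeps its sign, and its order has not changed. Otherwise it lies in $P_\theta$ and its clock-side piece rises above the other during $I$, which agrees with the split just made. This proves (R1) for $\theta+1$.

A contact in $P_{\theta+1}$ is not in $P_\theta$. If it was closed at $\theta$, it is now merged. Otherwise it is open on $I$, and its clock-side piece rises to meet the other at $\theta+1$. Its ground-side piece was therefore higher at $\theta$ and still comes first. This proves (R2). ∎

*Proof of Theorem 1.* By Lemma 4, the first $t+1$ iterations compute $w=0$ and produce a pair ready for 1. By Lemma 5, the next $T\ge2^{k+1}$ iterations also compute $w=0$. We showed in Section 3.2 that $w^*\ne0$. ∎

## 4. Pseudo-polynomial Upper Bound

We now return to general submodular functions. Put $y=(s_1-s_2)/2=w_2-w_1$. Let $\delta_j$ be the sum of the absolute values of the minima of (2) over the blocks of $\mathcal A_j$, and let $\delta=\delta_1+\delta_2$. Primes refer to the next iteration.

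### 4.1 Progress of an Iteration

The following lemma quantifies the monotonicity argument of Kumar and Bach (2017, Appendix C).

**Lemma 6.** *We have $\|w'\|_2^2\ge\|w\|_2^2+\|w'-w\|_2^2$. If $w'=w$, then $\|y'\|_2^2\ge\|y\|_2^2+\delta^2/n^3$.*

*Proof.* The level sets of $w$ remain prefixes, so $w^\top s_j'\le f_j(w)=w^\top s_j$. Summing over $j$ gives $w^\top(w'-w)\ge0$, which is the first claim.

Likewise $w_j^\top(s_j'-s_j)\le0$. If $w'=w$, then $s_1'-s_1=y'-y=-(s_2'-s_2)$, and summing gives $y^\top(y'-y)\ge0$.

The two partitions together have at most $n$ blocks with more than one element. Some new prefix $B$ of some $\mathcal A_j$ therefore has $s_j(B)-F_j(B)\ge\delta/n$. Since $s'_j(B)\le F_j(B)$, we get $\|y'-y\|_2\ge\delta/n^{3/2}$. ∎

No pair of partitions can recur, so there are at most $n^{2n}$ iterations. The bound $2^{\Omega(n)}$ in Theorem 1(b,c) is thus optimal up to a factor $\log n$ in the exponent.

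### 4.2 Proof of the Bound

**Theorem 7.** *Suppose that $F_1$, $F_2$ and $u$ take integer values in $[-M,M]$, with $M\ge1$. From any pair of ordered partitions, the algorithm stops after $O(n^{15}M^4)$ iterations.*

We have not tried to optimize the exponents. The proof uses two known results.

- For submodular $G$ with $G(\varnothing)=0$ and any $s$, we have $\min_C\,(G(C)-s(C))=\max_{\bar s\in B(G)}\sum_e\min\{\bar s_e-s_e,0\}$ (Edmonds, 1970).
- If $\bar s_j\in B(G_j)$ and $v\in B(G_1+G_2)$, there are $\tilde s_j\in B(G_j)$ with $\tilde s_1+\tilde s_2=v$ and $\|(\tilde s_1,\tilde s_2)-(\bar s_1,\bar s_2)\|_2\le\frac{\sqrt n}2\|\bar s_1+\bar s_2-v\|_1$ (Ene et al., 2017, Lemma 4.1 of the arXiv version).

*Proof.* We count separately the iterations with $\delta\ge1/n$ and those with $\delta<1/n$.

*Large violations.* Let $A$ be the difference of two consecutive level sets of $w$. Both are tight, so the value of $w$ on $A$ is a multiple of $1/|A|$, of magnitude at most $5M$. Distinct iterates therefore differ by at least $1/n^2$ in some coordinate. By Lemma 6, $w$ changes $O(n^5M^2)$ times.

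The vector $y$ is the minimum-norm point of a polyhedron whose constraints are indexed by two chains of sets. Its constraint matrix is totally unimodular (Edmonds, 1970), and its right-hand sides have magnitude at most $4nM$. It thus contains a point with entries of magnitude at most $4n^2M$, so $\|y\|_2^2\le16n^5M^2$.

While $w$ is unchanged, each iteration with $\delta\ge1/n$ increases $\|y\|_2^2$ by at least $n^{-5}$. There are therefore $O(n^{15}M^4)$ such iterations in total.

*Small violations identify $w^*$.* Suppose that $\delta<1/n$. Using the blocks of $\mathcal A_j$ after step 3, define
$$G_j(C)=\sum_i\big[F_j(B_{i-1}\cup(C\cap A_i))-F_j(B_{i-1})\big].$$
Then $B(G_j)$ is the face of $B(F_j)$ on which all prefixes are tight. Also $\min_C(G_j(C)-s_j(C))=-\delta_j$.

Both $G_j$ are additive across the sets $A$ on which $w$ takes its distinct values. For $C\subseteq A$, the number $(G_1+G_2)(C)-(u-w)(C)$ is a multiple of $1/|A|$ and is at least $-\delta>-1/n$. It is therefore nonnegative. Hence $u-w\in B(G_1+G_2)\subseteq B(F)$. Together with $w^\top(u-w)=f(w)$, this gives $w=w^*$.

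Every primal iterate has norm at most $\|w^*\|_2$, since it is the minimum-norm point of a set containing $u-B(F)$. By Lemma 6, all later iterates equal $w^*$.

*Small violations give linear convergence.* Let $y^*$ be the solution of step 2 for $w=w^*$, with the base polytopes in place of their outer approximations. Put $\varepsilon=\|y^*\|_2^2-\|y\|_2^2$. Once $w=w^*$, this quantity is nonnegative and non-increasing.

Consider an iteration with $\delta<1/n$. Edmonds' formula gives $\bar s_j\in B(G_j)$ with $\|\bar s_j-s_j\|_1=2\delta_j$. The second quoted result then gives $\tilde s_j\in B(G_j)$ with sum $u-w$, such that $\tilde y=(\tilde s_1-\tilde s_2)/2$ satisfies
$$\|\tilde y-y\|_2=\|\tilde s_1-s_1\|_2\le(\sqrt n+2)\delta\le3\sqrt n\,\delta .$$
The level sets of $w_j$ are tight for both $s_j$ and $\tilde s_j$, so $y^\top(\tilde y-y)=0$. Hence
$$\varepsilon\le\|\tilde y\|_2^2-\|y\|_2^2\le9n\delta^2\le 9 .$$
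If the iteration is not the last, Lemma 6 gives $\varepsilon>0$ and $\varepsilon'\le(1-\frac1{9n^4})\varepsilon$.

Finally, each of $y$ and $y^*$ has the form $R^\top(RR^\top)^{-1}\beta$, where $R$ is a $0/1$ matrix with independent rows and $2\,n!\,\beta$ is integral. Hadamard's inequality gives $\det(RR^\top)\le n^n$. A positive $\varepsilon$ is therefore at least $2^{-O(n\log(n+1))}$. So there are $O(n^5\log(n+1))$ iterations with $\delta<1/n$. ∎

## 5. Conclusion

The active-set method over two ordered partitions is pseudo-polynomial, but exponential in the worst case. In Theorem 1(b,c), $n=O(k)$ and $M=2^{O(k)}$, so the polynomial dependence on $M$ in Theorem 7 cannot be avoided. The lower bound holds even when both oracles act on paths of bounded length.

Our results concern the algorithm with exact projection steps, and the examples use non-uniform edge weights. We leave open whether the method is polynomial on grids with uniform weights and arbitrary $u$.

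## Appendix A. Layouts

List the bodies in $2k+1$ pairs: layers $k,\dots,1$ of copy 0, then $\{c,g\}$, then layers $1,\dots,k$ of copy 1. The contacts other than the stop join each body to both bodies of each neighboring pair.

*Graph (a).* The first pair consists of two rectangles of height 40 and width 20, placed side by side. The next pair consists of strips of thickness 20 along the top and bottom of the current rectangle. The following pair consists of such strips along its left and right sides. Continue alternately. After $2k$ additional pairs we have a square of side $40(k+1)$. Each strip shares a boundary of length 20 with both bodies of the preceding pair.

*Graph (b).* Cut the grid into $2k+1$ slabs of 20 frames. Halve each slab, alternately along the first and second coordinate of the frames. Each half is a body, with 20 pieces of color 1 and 32 pieces of color 2. Two bodies in consecutive slabs are joined by 16 edges of color 2.

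In both graphs, two bodies that need a contact are joined by at least 16 edges whose end pieces are all distinct. Each body has at most five contacts, so the edges can be selected greedily without reusing a piece. For the stop, take any two unused pieces of the same color in $c$ and $g$.

*Graph (c).* Take a $20\times20$ grid for each body, colored as in (a). For each contact, choose an unused row in each of its bodies. Except for the stop, join an end of one row to an end of the other by an edge of color 1.

## Appendix B. Proof of Lemma 3

Fix a color. Call one piece in each mirror pair *positive*, choosing the contact piece if there is one. The number $N_+$ of positive pieces satisfies $10(m+2)\le N_+\le n\le 2^t$.

*A binary tree.* Let $2^\ell$ be the least power of two that is at least $4m+2$. Then $2^\ell<8m+4$, so $\ell\le t$. Since $n\le1600(k+1)^2$, we have $t\le2m+16$, and hence $2^\ell+t-\ell\le N_+$.

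Start with a complete binary tree of depth $\ell$. Repeat $t-\ell$ times the operation of adding a new root whose other child is a leaf. Then split leaves of depth less than $t$ until there are $N_+$ leaves.

The resulting tree has depth $t$ and at least $2m+1$ pairs of sibling leaves at depth $t$. There are $2m+1$ contacts in all. We can therefore assign the positive pieces to the leaves so that the two pieces of each contact of this color are siblings at depth $t$.

*Targets.* Let $\Lambda=3n$. A leaf with binary address $(\beta_1,\dots,\beta_p)$ gets the target
$$H\Lambda^t+\sum_{i=1}^p\beta_iH\Lambda^{t-i}.$$
For the two leaves of a contact $\kappa$, replace the last term $\beta_tH$ by $\beta_t|\operatorname{gap}_\kappa(x^\circ)|$. Order these two leaves so that their difference has the sign required in (b). Mirror pieces get the opposite targets.

We have $H\le U\le2H\Lambda^t=2^{O(k+\log^2n)}=2^{O(k)}$, which proves (a).

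Suppose that two addresses first differ at digit $i<t$, and put $R=H\Lambda^{t-i}$. The later digits contribute at most $2R/\Lambda$, so the targets differ by at least $R-2R/\Lambda\ge H$. Siblings at depth $t$ that do not form a contact differ by exactly $H$. Targets of opposite signs differ by more than $H$. This proves (b).

*Partitions.* For $\tau\ge1$, group the positive pieces by their first $\tau-1$ digits, with shallower leaves forming their own groups. The blocks of $\mathcal D_j^\tau$ are these groups and their mirror images, in decreasing order of targets. Property (d) is immediate.

It remains to prove (c). The mean of $V$ is zero, so the first split separates positive pieces from their mirrors. A split on digit $t$ separates two pieces with distinct targets.

Consider a split on digit $i<t$. After subtracting a common constant, the targets in the two parts lie in $[0,2R/\Lambda]$ and $[R,R+2R/\Lambda]$. Each part contains at least a fraction $1/n$ of the block's vertices. The mean is therefore at least $R/n>2R/\Lambda$, and at most $R(1-1/n)+2R/\Lambda<R$. It lies strictly between the two parts. Mirror blocks behave symmetrically. ∎

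## References

F. Bach. Learning with submodular functions: a convex optimization perspective. *Foundations and Trends in Machine Learning*, 6(2–3), 2013.

D. Chakrabarty, P. Jain, and P. Kothari. Provable submodular minimization using Wolfe's algorithm. In *Advances in Neural Information Processing Systems*, 2014.

J. De Loera, J. Haddock, and L. Rademacher. The minimum Euclidean-norm point on a convex polytope: Wolfe's combinatorial algorithm is exponential. arXiv:1710.02608, 2017.

Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. arXiv:1311.5935, 2013.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970.

A. Ene, H. L. Nguyen, and L. A. Végh. Decomposable submodular function minimization: discrete and continuous. In *Advances in Neural Information Processing Systems*, 2017. arXiv:1703.01830.

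H. Groenevelt. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *European Journal of Operational Research*, 54(2), 1991.

S. Jegelka, F. Bach, and S. Sra. Reflection methods for user-friendly submodular optimization. In *Advances in Neural Information Processing Systems*, 2013.

K. S. Sesh Kumar and F. Bach. Active-set methods for submodular minimization problems. *Journal of Machine Learning Research*, 18, 2017. arXiv:1506.02852.

R. Nishihara, S. Jegelka, and M. I. Jordan. On the convergence rate of decomposable submodular function minimization. In *Advances in Neural Information Processing Systems*, 2014.

N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5:255–266, 1973.
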